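# SPECTRA AND ERROR BOUNDS FOR SYMMETRIC EIGENVALUE COMPLEMENTARITY PROBLEMS OVER ARBITRARY CONVEX CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the nonnegative orthant, a symmetric eigenvalue complementarity problem has a finite spectrum and a local Lipschitzian error bound at every solution. We determine what remains of this for arbitrary closed convex cones in $\mathbb R^n$. The main result describes, for each $n\ge3$, exactly which sets are spectra when both the cone and the symmetric matrix may vary. For $n\ge5$, every nonempty compact set is a spectrum. For $n=3$ the answer is a condition on gap lengths, and for $n=4$ it is a condition of majorizing measure type. We further show that the error bound holds for all symmetric matrices if and only if the cone is polyhedral. For every cone, it holds for almost all symmetric matrices. Finally, for $n\ge3$, the cones whose symmetric spectra are all finite do not form a Borel set.

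*2020 Mathematics Subject Classification.* 15A18, 90C33, 90C31, 58K05.

*Key words and phrases.* Eigenvalue complementarity problem, cone spectrum, local error bound, Sard's theorem.

## 1. Introduction

Let $K\ne\{0\}$ be a closed convex cone in $\mathbb R^n$ with dual cone $K^*$, and let $A\in\mathbb R^{n\times n}$ be symmetric. We study the *Eigenvalue Complementarity Problem* (EiCP)

$$\text{Find } x\in K\setminus\{0\},\ \lambda\in\mathbb R \ \text{ such that }\quad \lambda x-Ax\in K^*,\quad x^\top(\lambda x-Ax)=0 .$$

The values of $\lambda$ form the *spectrum* $\sigma(A,K)$, and the vectors $x$ form the set $X^*$. A pencil $\lambda B-A$ with symmetric positive definite $B$ takes this form after a linear change of variables, which also transforms the cone. With $\Pi_K$ the Euclidean projection onto $K$, put

$$f(x):=\frac{x^\top Ax}{x^\top x},\qquad H(x):=f(x)x-Ax,\qquad F(x):=x-\Pi_K(x-H(x))$$

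for $x\neq0$. Then $X^*=F^{-1}(0)$ and $\sigma(A,K)=f(X^*)$. Since $\nabla f(x)=-2H(x)/\|x\|^2$, the solutions are the stationary points for maximizing $f$ over $K$. We say that $F$ provides a *local error bound of order* $\gamma\in(0,1]$ at $x^*\in X^*$ if, for some $c>0$,

$$c\,\operatorname{dist}[x,X^*]\le\|F(x)\|^\gamma\quad\text{for all $x$ near $x^*$.}$$

A bound of order $1$ is called *Lipschitzian*.

For $K=\mathbb R^n_+$, Fischer, Jelitte and Schönefeld [8, Corollary 3.18] proved a Lipschitzian bound at every solution. Their analysis rests on the finiteness of the spectrum, which holds for all polyhedral cones [19]. Less is known beyond this class. For nonsymmetric matrices, intervals occur already with the Lorentz cone, see [16, 20]. For a symmetric matrix, Iusem and Seeger [12] produced a spectrum of Cantor type. Recently, Nishijima [16] showed that cones definable in an o-minimal structure have uniformly finite symmetric spectra. He also recalls the problem of identifying all cones whose symmetric spectra are finite.

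Our main contribution (Theorem 2.8) is the complete list of symmetric spectra in every dimension $n\ge3$. A nonempty compact set $\Lambda\subset\mathbb R$ equals $\sigma(A,K)$ for some $A$ and $K$

- in $\mathbb R^3$, if and only if it is a null set and the square roots of its gap lengths are summable;
- in $\mathbb R^4$, if and only if the sums $\sum_I\sqrt{|I|\,\nu(I)}$, over the $4$-adic intervals $I$ of length at most one, are bounded uniformly in the probability measures $\nu$ on $\Lambda$;
- in $\mathbb R^n$ with $n\ge5$, always.

In particular, five is the first dimension in which a symmetric spectrum can contain an interval.

Section 3 turns to error bounds. The conclusion of [8] holds for all symmetric $A$ exactly when $K$ is polyhedral. For a pointed semialgebraic cone that is not polyhedral, some $A$ admits no order above $1/3$, and the Lorentz cone shows that this number is sharp. On the other hand, every cone has a finite spectrum and Lipschitzian bounds for almost all $A$. Section 4 shows that the problem recalled in [16] has no answer in terms of Borel conditions on the cone.

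Theorem 2.8 belongs to the circle of ideas around Sard's theorem, Whitney's counterexample [21], and Bates' theorem [2] for functions with Lipschitz derivatives. The gap condition is known for critical values of functions of one variable [3] and of planar distance functions [18]. A corresponding dimension threshold for distance functions is due to Ferry [7], see also Fu [9]. Sums like those for $n=4$ occur in Paszkiewicz's work [17] on orthogonal series and majorizing measures, whose results we do not use. We know of no earlier symmetric spectrum containing an interval, and of no earlier exact criterion for $n=4$.

## 2. Symmetric spectra

We first introduce the quantity that decides whether a set is a spectrum. The second subsection shows that it must be finite, and the third constructs a cone whenever it is.

### 2.1. Preliminaries.

Lebesgue measure is denoted by $|\cdot|$, and $c,C$ are positive constants that may change from line to line. For $k=0,1,\dots$, the *intervals of level* $k$ are $[j4^{-k},(j+1)4^{-k})$ with $j\in\mathbb Z$. Let $\mathcal D$ be the family of all these intervals.

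**Definition 2.1.** For a nonempty compact set $\Lambda\subset\mathbb R$ and an integer $d\ge1$, put

$$\Gamma_d(\Lambda):=\sup_\nu\sum_{I\in\mathcal D,\ \nu(I)>0}|I|^{1/2}\,\nu(I)^{1-1/d},$$

where $\nu$ ranges over the Borel probability measures on $\Lambda$.

Let $N_k$ be the number of intervals of level $k$ that meet $\Lambda$. By Hölder's inequality, level $k$ contributes at most $2^{-k}N_k^{1/d}$. Hence

$$\Gamma_d(\Lambda)\le\sum_{k\ge0}2^{-k}N_k^{1/d}.\tag{2.1}$$

**Lemma 2.2.** *Let $g_j$ be the lengths of the bounded components of $\mathbb R\setminus\Lambda$.*

a) *$\Gamma_1(\Lambda)<\infty$ holds if and only if $|\Lambda|=0$ and $\sum_j\sqrt{g_j}<\infty$.*

b) *$\Gamma_2(\Lambda)<\infty$ implies $|\Lambda|=0$.*

c) *$\Gamma_d(\Lambda)<\infty$ always holds if $d\ge3$.*

*Proof.* a) A measure that charges every $I\in\mathcal D$ meeting $\Lambda$ gives equality in (2.1). The $4^{-k}$-neighborhood of $\Lambda$ has measure

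$$|\Lambda|+2\cdot4^{-k}+\sum_j\min\{g_j,2\cdot4^{-k}\},$$

which lies between $4^{-k}N_k$ and $3\cdot4^{-k}N_k$. Multiply by $2^k$, sum over $k$, and use that $\sum_k2^k\min\{g,2\cdot4^{-k}\}$ is comparable to $\sqrt g$ for $0<g\le1$.

b) If $|\Lambda|>0$, let $\nu$ be normalized Lebesgue measure on $\Lambda$. Then $|I|\ge|\Lambda|\nu(I)$, so each level contributes at least $|\Lambda|^{1/2}$.

c) This follows from (2.1) and $N_k\le C4^k$. □

### 2.2. A necessary condition.

**Lemma 2.3.** *Let $n\ge3$. Then $\sigma(A,K)$ is nonempty and compact. Moreover, there are a compact set $E\subset\mathbb R^{n-2}$ and a surjection $\ell:E\to\sigma(A,K)$ with*

$$|\ell(s)-\ell(s')|\le\|s-s'\|^2\quad\text{for all }s,s'\in E.\tag{2.2}$$

*Proof.* The unit vectors in $X^*$ form a compact set, which contains a maximizer of $f$ over $K\setminus\{0\}$. Let $x,y$ be two such vectors and $h:=y-x$. Since $H(x)^\top x=0$ and $H(x)^\top y\ge0$,

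$$f(x)-f(y)=y^\top(f(x)\mathrm{Id}-A)y=2H(x)^\top h+h^\top(f(x)\mathrm{Id}-A)h\ge-2\|A\|\|h\|^2 .$$

Exchanging $x$ and $y$, we obtain

$$|f(x)-f(y)|\le2\|A\|\|x-y\|^2.\tag{2.3}$$

Solutions in the interior of $K$ are eigenvectors of $A$ and give finitely many values. Scale any other solution $x$ so that $\|x\|_\infty=1$. Then $x$ lies in one of the $2n$ hyperplanes $\{x_i=\pm1\}$. Within that hyperplane, it is a boundary point of the convex set $D:=K\cap\{x_i=\pm1,\ \|x\|_\infty\le2\}$. Following a normal ray, we see that $x$ is the projection onto $D$ of a point on the surface of the cube $\{x_i=\pm1,\ \|x\|_\infty\le3\}$.

These surfaces consist of finitely many cubes of dimension $n-2$. Place disjoint copies of them in $\mathbb R^{n-2}$, and let $\pi$ be the corresponding projection followed by normalization to unit length. Then $\pi$ is Lipschitz. Put $E:=\pi^{-1}(X^*)$ and $\ell:=f\circ\pi$, and add an isolated point to $E$ for each of the finitely many missing values. By (2.3), a dilation of $E$ gives (2.2). □

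**Lemma 2.4.** *If $E\subset\mathbb R^d$ is nonempty and compact and $\ell:E\to\mathbb R$ satisfies (2.2), then $\Lambda:=\ell(E)$ satisfies $\Gamma_d(\Lambda)<\infty$.*

*Proof.* By Lemma 2.2 c), we may assume $d\le2$. Define

$$\delta(x):=\operatorname{dist}[x,E],\qquad u(x):=\min_{s\in E}\{\ell(s)+2\|x-s\|^2\},\qquad\Omega:=\{\delta\le1\}.$$

The function $u$ is locally Lipschitz. From (2.2) and $\|s-s'\|^2\le2\|x-s\|^2+2\|x-s'\|^2$, we get

$$|u(x)-\ell(s)|\le2\|x-s\|^2\quad\text{for all }s\in E.\tag{2.4}$$

Comparing a minimizer $s$ in the definition of $u(x)$ with a point of $E$ nearest to $x$ gives $2\|x-s\|^2\le2\delta^2+(\|x-s\|+\delta)^2$, that is, $\|x-s\|\le3\delta$. Hence $\|\nabla u\|\le12\delta$ almost everywhere.

For a level $k$, write $r:=2^{-k}$ and $t:=r^2$. For $y\in\mathbb R$, put

$$\varphi(x):=\big((u(x)-y)^2+(t+\delta(x)^2)^2\big)^{-1/2},\qquad Q(y):=\int_\Omega\delta\varphi^2\,dx .$$

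Then $\|\nabla\varphi\|\le13\,\delta\varphi^2$ almost everywhere, and $(\varphi-1)_+$ vanishes outside $\Omega$. Let $Y_k$ be the union of the intervals of level $k$ that meet $\Lambda$. If $y\in Y_k$, there is $s\in E$ with $|\ell(s)-y|\le t$, and (2.4) yields

$$\varphi\ge1/(4t)\quad\text{on the ball with center $s$ and radius $r$.}\tag{2.5}$$

*Case $d=1$.* For $y\in Y_k$ we have $1/(4t)\le\varphi(s)\le1+13Q(y)$. Thus $Q(y)\ge c/t$ if $k\ge2$. Integration over $y$ gives

$$cN_k\le\int_{\mathbb R}Q(y)\,dy=\pi\int_\Omega\frac{\delta}{r^2+\delta^2}\,dx .$$

Since $\sum_k2^{-k}\delta/(4^{-k}+\delta^2)\le4$, the right-hand side of (2.1) is finite.

*Case $d=2$.* Apply the Sobolev inequality $\|v\|_{L^2}\le\|\nabla v\|_{L^1}$ in the plane [6] to $v=(\varphi-1)_+$. Together with (2.5), it gives

$$1/(4r)\le\|\varphi\|_{L^2(\Omega)}\le13Q(y)+|\Omega|^{1/2}\quad\text{for }y\in Y_k .$$

So there is $k_0$ such that

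$$1/4\le r\|\varphi\|_{L^2(\Omega)}\le26\,rQ(y)\quad\text{for }k\ge k_0,\ y\in Y_k.\tag{2.6}$$

Let $P_h(y):=h/(\pi(y^2+h^2))$ be the Poisson kernel, which satisfies $P_h*P_{h'}=P_{h+h'}$. Define

$$a_k(y):=\int_\Omega\frac r{r+\delta}\,P_{t+\delta^2}(y-u)\,dx,\qquad \tilde a_k:=P_{3t/4}*a_{k+1}.$$

The function $\tilde a_k$ is given by the same integral as $a_k$, with the weight $r/(r+2\delta)$ in place of $r/(r+\delta)$. In particular, $\tilde a_k\le a_k$. Since $\pi P_{t+\delta^2}(y-u)=(r^2+\delta^2)\varphi^2$, we obtain

$$\pi a_k\le r^2\|\varphi\|_{L^2(\Omega)}^2+rQ,\qquad
\pi(a_k-\tilde a_k)=\int_\Omega\frac{r\delta\,(r^2+\delta^2)}{(r+\delta)(r+2\delta)}\varphi^2\,dx\ge\frac{rQ}4 .$$

By (2.6), the first estimate gives $a_k\le C(rQ)^2$ on $Y_k$. Therefore,

$$\sqrt{a_k}-\sqrt{\tilde a_k}\ge\frac{a_k-\tilde a_k}{2\sqrt{a_k}}\ge c\quad\text{on $Y_k$, for }k\ge k_0.\tag{2.7}$$

Now let $\nu$ be a probability measure on $\Lambda$, and put

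$$b_k:=P_t*\nu,\qquad\Phi_k:=\int_{\mathbb R}\sqrt{a_kb_k}\,dy .$$

The Cauchy–Schwarz inequality gives $\Phi_k\le|\Omega|^{1/2}$. Since $b_k=P_{3t/4}*b_{k+1}$, it also gives $\sqrt{\tilde a_kb_k}\ge P_{3t/4}*\sqrt{a_{k+1}b_{k+1}}$. On an interval $I$ of level $k$, we have $b_k\ge\nu(I)/(2\pi|I|)$. Hence, by (2.7),

$$\Phi_k-\Phi_{k+1}\ge\int_{\mathbb R}\big(\sqrt{a_k}-\sqrt{\tilde a_k}\big)\sqrt{b_k}\,dy\ge c\sum_{I\text{ of level }k}\sqrt{|I|\,\nu(I)}$$

for $k\ge k_0$. Summation over $k$ bounds the total contribution of these levels by $C|\Omega|^{1/2}$, independently of $\nu$. Each of the remaining levels contributes at most $2^{-k}N_k^{1/2}$. □

### 2.3. Construction of the cone.

In Lemmas 2.5–2.7, distances between sets refer to the maximum norm, and $S^r$ is the closed $r$-neighborhood of $S$. The shifted grid in the first proof is borrowed from Guth [10].

**Lemma 2.5.** *Let $S\subset\mathbb R^d$ be compact, $r>0$, and $m_1,\dots,m_p>0$ with $p\le4$. If*

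$$|S|^{1/d}\ge(m_1+\dots+m_p)^{1/d}+(2d+3)r,$$

*then $S$ contains compact sets of measures $m_1,\dots,m_p$ whose mutual distances are at least $r$.*

*Proof.* Put $h:=|S|^{1/d}$ and shift a cubical grid of mesh $h$ uniformly at random. A given point has distance less than $r$ from the grid hyperplanes with probability at most $2dr/h$. For some shift, deleting all such points from $S$ therefore leaves a compact set $S'$ with $|S'|\ge h^d-2drh^{d-1}$.

Number the cells that meet $S'$. On the part of $S'$ in cell $j$, let $\tau(x)$ be $jh$ plus the first coordinate of $x$, measured from the lower face of the cell. The preimage under $\tau$ of an interval of length $l$ has measure at most $lh^{d-1}$. Points whose values of $\tau$ differ by at least $r$ have distance at least $r$. Finally,

$$m_1+\dots+m_p\le h^{d-1}\big(h-(2d+3)r\big)\le|S'|-3rh^{d-1}.$$

We can thus choose successive closed intervals, separated by gaps of length $r$, whose preimages have the prescribed measures. □

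**Lemma 2.6.** *For each compact set $S\subset\mathbb R^d$ and each $r>0$, there is a smooth function $\chi:\mathbb R^d\to[0,1]$ with the following properties:*

a) *$\chi=1$ on $S^r$, and $\chi=0$ outside $S^{7r/4}$,*

b) *$\|\nabla\chi\|\le C/r$ and $\|\nabla^2\chi\|\le C/r^2$, where $C$ depends only on $d$,*

c) *$\nabla\chi(x)\ne0$ whenever $0<\chi(x)<1$.*

*Proof.* By scaling, let $r=2$. Let $Z$ be the union of the closed cubes of the integer grid that meet $S^2$. Choose a smooth $1$-periodic function $\beta:\mathbb R\to[0,1]$ that equals $1$ near $\mathbb Z$, vanishes at distance at least $1/3$ from $\mathbb Z$, and has $\beta'\ne0$ where $0<\beta<1$. For $T\subset\{1,\dots,d\}$, let $x^T$ arise from $x$ by rounding the coordinates in $T$ to the nearest integer. Define

$$\chi(x):=\sum_T1_Z(x^T)\prod_{i\in T}\beta(x_i)\prod_{i\notin T}(1-\beta(x_i)).$$

The factor $1_Z(x^T)$ can jump only where some $x_i$ with $i\in T$ is a half-integer, or some $x_i$ with $i\notin T$ is an integer. Near such points its weight vanishes. So $\chi$ is smooth and b) holds. The weights sum to one, and rounding maps $Z$ into itself. This gives a) and shows that $1_Z(x^T)$ is nondecreasing in $T$.

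If $0<\chi(x)<1$, the indicator takes both values on sets $T$ of positive weight. Hence there are sets $T$ and $T\cup\{i\}$ of positive weight on which it differs, and then $0<\beta(x_i)<1$. The derivative $\partial_i\chi(x)$ is $\beta'(x_i)$ times a sum of nonnegative terms, one of which is positive. □

**Lemma 2.7.** *If $\Gamma_d(\Lambda)<\infty$, there is a function $u:\mathbb R^d\to\mathbb R$ with Lipschitz gradient, constant outside a ball, whose set of critical values is exactly $\Lambda$.*

*Proof.* The intervals $I\in\mathcal D$ that meet $\Lambda$ form finitely many trees under inclusion. Only these intervals are used below. Let $\rho(I)\in(0,\infty)$ be defined like $\Gamma_d(\Lambda)$, but with measures on $\Lambda\cap I$ and with the sum restricted to subintervals of $I$. Mix nearly optimal measures for the children $J$ of $I$, with weights proportional to $\rho(J)^d$. This shows

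$$\rho(I)\ge|I|^{1/2}+\Big(\sum_J\rho(J)^d\Big)^{1/d}.\tag{2.8}$$

Put $M:=2(2d+3)$. We construct compact sets $S_I\subset\mathbb R^d$ of measure $(M\rho(I))^d$. At level $0$, take cubes with mutual distances at least $4$. Given $S_I$, inequality (2.8) allows us to apply Lemma 2.5 with $r=2|I|^{1/2}$. It yields sets $S_J\subset S_I$ for the children of $I$. By induction, distinct sets of level $k$ have distance at least $4\cdot2^{-k}$.

Let $\chi_I$ be given by Lemma 2.6 for $S_I$ and $r=|I|^{1/2}$. Functions of the same level have disjoint supports. If $J$ is a child of $I$, then $\chi_I=1$ in a neighborhood of the support of $\chi_J$. Thus all gradients $\nabla\chi_I$ have pairwise disjoint supports.

Choose $y_I\in\Lambda\cap I$ and $y_0\in\Lambda$. Let $y_I'$ be the point chosen for the parent of $I$, with $y_I':=y_0$ at level $0$. Define

$$u:=y_0+\sum_I(y_I-y_I')\chi_I .$$

Since $|y_I-y_I'|\le C|I|$, the series converges in $C^1$ and its partial sums have uniformly bounded Hessians. So $\nabla u$ is Lipschitz.

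For a given $x$, the intervals with $\chi_I(x)>0$ form a chain. There are three cases.

- If the chain is empty, then $u(x)=y_0$.
- If it ends with $I$, then $u(x)=y_I'+(y_I-y_I')\chi_I(x)$ and $\nabla u(x)=(y_I-y_I')\nabla\chi_I(x)$. By Lemma 2.6 c), $\nabla u(x)=0$ forces $u(x)=y_I$.
- If it is infinite, then $\nabla u(x)=0$, and $u(x)$ is the limit of the $y_I$ along the chain.

Hence all critical values lie in $\Lambda$. Conversely, for $y\in\Lambda$, the nested compact sets $S_I$ with $y\in I$ have a common point $x$. By the third case, $x$ is critical with $u(x)=y$. □

**Theorem 2.8.** *Let $n\ge3$ and $\Lambda\subset\mathbb R$. Then the following statements are equivalent:*

a) *$\Lambda=\sigma(A,K)$ for a symmetric $A\in\mathbb R^{n\times n}$ and a closed convex cone $K\neq\{0\}$ in $\mathbb R^n$.*

b) *$\Lambda$ is nonempty and compact, and $\Gamma_{n-2}(\Lambda)<\infty$.*

*In statement a), one can take $K$ pointed with nonempty interior, and $A$ diagonal with only two distinct diagonal entries.*

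*Proof.* Lemmas 2.3 and 2.4 show that a) implies b).

Assume b), put $d:=n-2$, and take $u$ from Lemma 2.7. After scaling its argument, $u$ is constant for $\|z\|\ge1/4$. Define

$$U(z):=u(z)-(\|z\|-1/4)_+^2,\qquad Z:=\{z\in\mathbb R^d\mid\|z\|\le1/2\}.$$

We have $z^\top\nabla U(z)<0$ for $\|z\|>1/4$. With $N_Z$ the normal cone to $Z$, it follows that

$$\{U(z)\mid z\in Z,\ \nabla U(z)\in N_Z(z)\}=\Lambda.\tag{2.9}$$

For small $\eta>0$, let

$$\phi(z):=\Big(\frac1{1/2-\eta U(z)}-1-\|z\|^2\Big)^{1/2}.$$

On $Z$, this differs from the strongly concave function $\sqrt{1-\|z\|^2}$ by a function of size $O(\eta)$ whose gradient has Lipschitz constant $O(\eta)$. Fix $\eta$ so small that $\phi$ is concave and larger than $1/2$ on $Z$. Then

$$D:=\{(z,s)\mid z\in Z,\ 1/2\le s\le\phi(z)\}$$

is a convex body. Put

$$K:=\mathbb R_+(\{1\}\times D),\qquad A:=\eta^{-1}\big(\tfrac12\mathrm{Id}-e_1e_1^\top\big).$$

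Then

$$f(1,z,s)=\frac1\eta\Big(\frac12-\frac1{1+\|z\|^2+s^2}\Big),\qquad f(1,z,\phi(z))=U(z).$$

The vector $(1,z,s)$ belongs to $X^*$ exactly when $(z,s)$ is stationary for maximizing $f(1,\cdot,\cdot)$ over $D$. Since $\partial_sf>0$, this requires $s=\phi(z)$. There, the normal cone to $D$ is $N_Z(z)\times\{0\}+\mathbb R_+(-\nabla\phi(z),1)$. So stationarity means $\nabla_zf+\partial_sf\,\nabla\phi\in N_Z(z)$. The vector on the left is $\nabla U(z)$, and (2.9) gives $\sigma(A,K)=\Lambda$. □

Together with Lemma 2.2, the theorem gives the list in Section 1. The next example shows that neither measure nor Hausdorff dimension decides the case $n=4$.

**Example 2.9.** Let $p>0$, and choose a set of positive integers that has $p\log_4k+O(1)$ elements up to $k$. Let $\Lambda_p$ consist of the numbers in $[0,1]$ having a base $4$ expansion with the digit $0$ at all these positions. Then $N_k$ is comparable to $4^kk^{-p}$, and $\Lambda_p$ is a null set of Hausdorff dimension one. By (2.1), and by testing with the measure that makes the free digits independent and uniform, $\Gamma_2(\Lambda_p)$ is finite exactly when $\sum_kk^{-p/2}<\infty$. Thus $\Lambda_p$ is a symmetric spectrum in $\mathbb R^4$ if and only if $p>2$. □

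**Remark 2.10.** A function with Lipschitz gradient satisfies (2.2) on its critical set, up to a constant factor. Lemmas 2.4 and 2.7 therefore also show that a nonempty compact set $\Lambda$ is the set of critical values of such a function on $\mathbb R^d$, constant outside a ball, if and only if $\Gamma_d(\Lambda)<\infty$. For $d=2$, this refines the null set conclusion of [2] to an exact criterion. □

## 3. Local error bounds

We now fix the cone and let the symmetric matrix vary.

### 3.1. Preliminaries.

Let $\mathcal C:=\{(y,w)\in K\times K^*\mid y^\top w=0\}$. For $(y,w)\in\mathcal C$ with $y\neq0$, we have $y=\Pi_K(y-w)$, and thus

$$\|F(y)\|\le\|H(y)-w\|.\tag{3.1}$$

Conversely, for $x$ near $x^*\in X^*$, the pair $y:=x-F(x)$, $w:=H(x)-F(x)$ belongs to $\mathcal C$ and satisfies $\|H(y)-w\|\le C\|F(x)\|$. An error bound of order $\gamma$ at $x^*$ therefore follows from

$$\operatorname{dist}[y,X^*]=O(\|H(y)-w\|^\gamma)\quad\text{as }\mathcal C\ni(y,w)\to(x^*,H(x^*)).\tag{3.2}$$

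By homogeneity, $x^*$ and $y$ may be normalized in (3.2).

The first lemma goes back to Klee [15]. We include a short proof.

**Lemma 3.1.** *If $K+\mathbb Rx$ is closed for every $x\in K$, then $K$ is polyhedral.*

*Proof.* We use induction on the dimension of $K$ minus that of its lineality space. Subspaces are polyhedral. Otherwise, factor out the lineality space, so that $K$ is pointed, and let $0\ne x\in K$. The cone $K_x:=K+\mathbb Rx$ inherits the hypothesis, because $K_x+\mathbb Ry=K+\mathbb R(x+y)$ for $y\in K$. By induction, it is polyhedral.

Hence $K_x=P+\mathbb Rx$ for a finitely generated cone $P$ with $x\in P\subset K$. The cones $P$ and $K_x$ coincide near $x$, and so does $K$. Thus only multiples of $x$ can span extreme rays near $x$. By compactness of the unit sphere, $K$ has finitely many extreme rays. □

**Lemma 3.2.** *Let $x^*\in K$ and $v\notin K+\mathbb Rx^*$ be orthogonal unit vectors with $\omega(t):=\operatorname{dist}[x^*+tv,K]=o(t)$ as $t\downarrow0$. Let $A$ be the orthogonal projector onto $L:=\operatorname{span}\{x^*,v\}$. Then $x^*\in X^*$, and there are points $y_t\to x^*$ with*

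$$\operatorname{dist}[y_t,X^*]\ge t/2,\qquad\|F(y_t)\|=O(\omega(t)^2/t).$$

*Proof.* Clearly $H(x^*)=0$. A solution $y$ near $x^*$ satisfies $0\le H(y)^\top x^*=(f(y)-1)\,y^\top x^*$. Since $f\le1$, we get $f(y)=1$ and $y\in K\cap L$. The assumption on $v$ then gives $v^\top y\le0$.

Put $\bar y:=\Pi_K(x^*+tv)$. For small $t$, we have $1-f(\bar y)\le2\omega(t)^2$. Let $y_t$ minimize

$$1-f(y)+32\,\omega(t)^2t^{-2}\|y-\bar y\|^2$$

over all $y\in K$ with $\|y-\bar y\|\le t/3$. Comparison with $\bar y$ gives $\|y_t-\bar y\|\le t/4$. Hence $v^\top y_t\ge t/2$, which proves the distance estimate. The ball constraint is inactive, so the optimality condition provides $w$ with $(y_t,w)\in\mathcal C$ and $\|H(y_t)-w\|=O(\omega(t)^2/t)$. Now use (3.1). □

### 3.2. Error bounds for all matrices.

**Theorem 3.3.** *The following statements are equivalent:*

a) *$K$ is polyhedral.*

b) *For every symmetric $A$, the mapping $F$ provides a local Lipschitzian error bound at every $x^*\in X^*$.*

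c) *The conclusion of b) holds for every orthogonal projector $A$ of rank two.*

*Proof.* a) implies b): Put $\lambda^*:=f(x^*)$ and $w^*:=H(x^*)$. Let $(y,w)\in\mathcal C$ be near $(x^*,w^*)$, and put $r:=H(y)-w$. The normal cone to a polyhedron at a point contains those at all nearby points. Applied to $K$ and $K^*$, this gives $w^\top x^*=0=y^\top w^*$. By the symmetry of $A$,

$$(f(y)-\lambda^*)\,y^\top x^*=H(y)^\top x^*-y^\top w^*=r^\top x^*.\tag{3.3}$$

Thus $\|\lambda^*y-Ay-w\|=O(\|r\|)$. The set $\mathcal C$ is a finite union of polyhedral cones. Hoffman's error bound for linear systems [11], applied to each of them, yields $(y',w')\in\mathcal C$ with $\lambda^*y'-Ay'=w'$ and $\|y-y'\|=O(\|r\|)$. This is (3.2) with $\gamma=1$.

Obviously b) implies c). Finally, suppose that $K$ is not polyhedral. By Lemma 3.1, some cone $K+\mathbb Rx^*$ with a unit vector $x^*\in K$ is not closed. Its closure is the tangent cone to $K$ at $x^*$. So there is a unit tangent vector $v\perp x^*$ outside $K+\mathbb Rx^*$, and Lemma 3.2 shows that c) fails. □

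The implication from a) to b) adapts the argument behind [8, (3.15)–(3.16)]. Related Kurdyka–Łojasiewicz inequalities can be found in [4, 22]. The proof of part b) below uses the secular equation of the trust region subproblem, whose growth at global minimizers was analyzed in [13].

**Theorem 3.4.** a) *If $K$ is pointed, semialgebraic and not polyhedral, there are a symmetric $A$ and a solution $x^*$ at which no local error bound of order $\gamma>1/3$ holds.*

b) *If $K$ is the Lorentz cone $\{(x_0,u)\mid x_0\ge\|u\|\}$, a local error bound of order $1/3$ holds for every symmetric $A$ at every solution.*

*Proof.* a) The unit vectors spanning extreme rays form an infinite semialgebraic set. It contains a smooth arc $x(t)$ of unit speed. As $x^*:=x(0)$ is extreme, one of the vectors $v=\pm x'(0)$ lies outside $K+\mathbb Rx^*$. Lemma 3.2 applies with $\omega(t)=O(t^2)$ and gives $\|F(y_t)\|=O(t^3)$.

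b) We verify (3.2) for $x^*=(1,u^*)$ and $y=(1,u)$. Put $\varepsilon:=\|H(y)-w\|$.

First let $w=0$. In the limit, this requires $H(x^*)=0$. Then (3.3) holds, so $\operatorname{dist}[y,V]=O(\varepsilon)$ for the eigenspace $V$ containing $x^*$. If $V$ meets the interior of $K$, it follows that $\operatorname{dist}[y,K\cap V]=O(\varepsilon)$. Otherwise, $\|u^*\|=1$ and $V\perp(1,-u^*)$. Then $\|u-u^*\|^2\le2(1-u^\top u^*)=O(\varepsilon)$.

Now let $w\ne0$. Then $\|u\|=1$ and $w=\mu(1,-u)$ with $\mu>0$. Write

$$A=\begin{pmatrix}a&b^\top\\b&A'\end{pmatrix},\qquad\theta:=f(y)+\mu,$$

and let $\theta^*$ be the corresponding value at $x^*$. We have $(\theta\,\mathrm{Id}-A')u=b+O(\varepsilon)$ and $(\theta^*\mathrm{Id}-A')u^*=b$. So $b$ is orthogonal to $V:=\ker(\theta^*\mathrm{Id}-A')$. Consequently, $(1,u')\in X^*$ for every unit vector $u'\in u^*+V$.

Decompose $u=p+q$ and $u^*=p^*+q^*$ along $V\oplus V^\perp$, and put $\tau:=\theta-\theta^*$. Then

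$$\tau p=O(\varepsilon),\qquad q=q(\tau)+O(\varepsilon),\qquad q(\tau):=\big((\theta^*+\tau)\mathrm{Id}-A'\big)\big|_{V^\perp}^{-1}\,b .$$

If $p^*\ne0$, then $\tau=O(\varepsilon)$, and $u':=q^*+\|p^*\|\,p/\|p\|$ is within $O(\varepsilon)$ of $u$.

If $p^*=0$, the function $\psi(\tau):=\|q(\tau)\|^2$ satisfies $\psi(0)=1$. Diagonalizing $A'$ shows $\psi''(0)>0$. Moreover, $\|p\|^2+\psi(\tau)-1=O(\varepsilon)$. If $\psi'(0)=0$, this gives $\|p\|^2+\tau^2=O(\varepsilon)$. Otherwise, $\|p\|^2=O(|\tau|+\varepsilon)$ and $|\tau|=O(\|p\|^2+\varepsilon)$, so $\tau p=O(\varepsilon)$ gives $\|p\|^3=O(\varepsilon)$. In both cases, $\|u-u^*\|=O(\varepsilon^{1/3})$. □

### 3.3. Error bounds for almost all matrices.

The next theorem needs no regularity of the cone. Its first part follows the measure-theoretic approach to genericity of Drusvyatskiy and Lewis [5]. Let $N(A,K)$ be the number of unit vectors in $X^*$.

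**Theorem 3.5.** *For every closed convex cone $K\ne\{0\}$, the following statements are valid:*

a) *For almost every symmetric $A$, the number $N(A,K)$ is finite and $F$ provides a local Lipschitzian error bound at every solution.*

b) *Let $A=W+W^\top$, where the matrix $W$ and a vector $g\in\mathbb R^n$ have independent standard normal entries. Then*

$$\mathbb E\,N(A,K)\le2\,\mathbb E\|\Pi_Kg\|^2\le2n .$$

*The first inequality is an equality if $K$ is polyhedral.*

The quantity $\mathbb E\|\Pi_Kg\|^2$ is the statistical dimension of $K$, see [1].

*Proof.* a) On the open set of all $z$ with $\Pi_Kz\ne0$, define the locally Lipschitz mappings

$$x(z):=\frac{\Pi_Kz}{\|\Pi_Kz\|},\qquad w(z):=\frac{\Pi_Kz-z}{\|\Pi_Kz\|},\qquad\lambda(z):=\log\|\Pi_Kz\| .$$

They parametrize the triples with $(x,w)\in\mathcal C$, $\|x\|=1$ and $\lambda\in\mathbb R$, the inverse being $z=e^\lambda(x-w)$. The unit solutions correspond to the zeros of $G_A(z):=\lambda(z)x(z)-Ax(z)-w(z)$.

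Fix an index $i$ and write $A=A_0+ae_i^\top+e_ia^\top$, where row and column $i$ of $A_0$ vanish. Where $x_i(z)\ne0$, the matrix $T(z):=x_i(z)\mathrm{Id}+e_ix(z)^\top$ is nonsingular, and

$$G_A(z)=T(z)\big(\alpha(A_0,z)-a\big),\qquad\alpha(A_0,z):=T(z)^{-1}G_{A_0}(z).$$

The mapping $(A_0,z)\mapsto(A_0,\alpha(A_0,z))$ is locally Lipschitz between spaces of equal dimension. By Rademacher's theorem and the area formula [6], the points where it is not differentiable or has a singular derivative are mapped into a null set. Taking all $i$, we conclude that, for almost every $A$, the mapping $G_A$ has a nonsingular derivative at each of its zeros.

Near such a zero $z^*$, we have $\|z-z^*\|\le C\|G_A(z)\|$. So the unit solutions are isolated, and their number is finite by compactness. For $(y,w)\in\mathcal C$ with $\|y\|=1$, the point $z=e^{f(y)}(y-w)$ satisfies $G_A(z)=H(y)-w$. This proves (3.2) with $\gamma=1$.

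b) Let $K$ first be polyhedral. Consider a face whose span $V$ has dimension $k\ge1$. Let $\beta$ be the standard Gaussian measure of the face in $V$, and $\beta'$ that of its normal cone in $V^\perp$.

Almost surely, the compression of $A$ to $V$ has $2k$ unit eigenvectors. By orthogonal invariance, $2k\beta$ of them lie in the relative interior of the face on average. Such a vector $x$ is a solution exactly when the $V^\perp$-component of $Ax$ lies in the normal cone. Given the compression, this component is a centered isotropic Gaussian vector. So the face contributes $2k\beta\beta'$ to $\mathbb E\,N(A,K)$. The event that $\Pi_Kg$ lies in its relative interior contributes $k\beta\beta'$ to $\mathbb E\|\Pi_Kg\|^2$. Summation over the faces gives equality.

For general $K$, take increasing polyhedral cones $K_j\subset K$ with dense union. Then $\Pi_{K_j}\to\Pi_K$ locally uniformly, and so the associated mappings converge locally uniformly to $G_A$. By Brouwer's fixed point theorem, a zero with nonsingular derivative persists under such perturbations. Thus $N(A,K)\le\liminf_jN(A,K_j)$ almost surely. Fatou's lemma and $\|\Pi_{K_j}g\|\le\|\Pi_Kg\|$ finish the proof. □

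## 4. Cones with finite symmetric spectra

In view of Theorem 3.3, one might expect a similarly simple description of the cones whose symmetric spectra are all finite. We show that countably many open or closed conditions cannot provide one. Cones are compared through the Hausdorff distance of their intersections with the unit ball.

We use the classical fact that the trees on a countably infinite alphabet without infinite branch do not form a Borel set in the product topology [14, Theorem 27.1]. The construction is modeled on the proof of Mazurkiewicz's theorem on differentiable functions [14, Section 33].

**Theorem 4.1.** *For $n\ge3$, the closed convex cones $K\subset\mathbb R^n$ for which $\sigma(A,K)$ is finite for every symmetric $A$ do not form a Borel set.*

*Proof.* The spectrum depends only on the compression of $A$ to the span of $K$, so it suffices to take $n=3$. To each finite sequence $s$ of integers $j\ge2$, of length $|s|$, assign an interval $I_s=[a_s,a_s+l_s]$ by

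$$I_\emptyset:=[0,1],\qquad a_{sj}:=a_s+2\cdot4^{-j}l_s,\qquad l_{sj}:=2^{-|s|-1}4^{-j}l_s .$$

Let $\mu_s$ be the measure with atoms of mass $2^{-i}l_s$ at the points $a_s+4^{-i}l_s$, for $i\ge1$. Each $I_{sj}$ lies strictly between two consecutive atoms of $\mu_s$. The measures belonging to $s$ and all its extensions have total mass at most $2l_s$.

For a nonempty tree $T$ of such sequences, put

$$\mu:=\sum_{s\in T}\mu_s,\qquad\phi(t):=\int(t-t')_+\,d\mu(t'),\qquad D:=\{(t,y)\mid0\le t\le1,\ \phi(t)\le y\le3\}.$$

The cone $K_T:=\mathbb R_+(\{1\}\times D)$ depends continuously on $T$, because $\sum_sl_s<\infty$. It remains to show that its symmetric spectra are all finite exactly when $T$ has no infinite branch.

At a point $(p,\phi(p))$, we use the coordinate $\tau:=t-p$ and the height $v$ above the right tangent. To the right of $p$, the graph of $\phi$ is then $v=\psi(\tau)$, where $\psi'(\tau+)=\mu((p,p+\tau])$.

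*Suppose that $T$ has no infinite branch.* Every $p$ lies in only finitely many $I_s$ with $s\in T$. Considering the longest such $s$ shows that each boundary point of $D$ has a segment on either side, except to the right of the points $p=a_s$. The interior of $D$ and each segment contribute finitely many eigenvalues, by compression of $A$. By compactness, it suffices to examine a right neighborhood of $p=a_s$.

There, $\mu((p,p+\tau))\ge\sqrt{l_s\tau}$. So every subgradient $m$ of $\psi$ at $\tau$ satisfies

$$m\to0,\qquad m/\tau\to\infty,\qquad0<v\le\tau m\qquad\text{as }\tau\downarrow0 .$$

At a solution on the graph, the derivative of $f$ in the direction $(1,m)$ vanishes for some such $m$. Up to an additive constant, $f=q/\|x\|^2$, where $q$ is a linear combination of $\tau,\ v,\ \tau^2,\ \tau v,\ v^2$. The derivatives of these monomials in the direction $(1,m)$ are

$$1,\qquad m,\qquad2\tau,\qquad v+\tau m,\qquad2vm .$$

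Each is positive and of smaller order than its predecessor, and each monomial is at most $\tau$ times its derivative. Thus the first nonzero term of $q$ dominates the derivative of $f$. Either $f$ is constant, or the graph contains no solution with small $\tau>0$. Hence $\sigma(A,K_T)$ is finite.

*Suppose that $T$ has an infinite branch.* Let $p$ be the common point of its intervals. For $sj$ on the branch, put $h:=4^{-j}l_s$. The interval $(p,p+h]$ carries mass at most $2l_{sj}=2^{-|s|}h$, whereas $(p,p+2h]$ contains an atom of mass at least $4h$. Therefore,

$$\psi(h)\le2^{-|s|}h^2,\qquad\psi(3h)\ge4h^2 .$$

So $q:=\tau^2/4-v$ takes both signs on the graph for arbitrarily small $\tau>0$.

Choose $A$ with $x^\top Ax=q$ for $x=(1,t,y)$. Along the graph, $f$ has local maximizers converging to $(p,\phi(p))$, with positive values tending to zero. Since $\partial_yf<0$ near this point, they are local maximizers over $D$, and hence solutions. Thus $\sigma(A,K_T)$ is infinite. □
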